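# Continuous PCA on Distributed Data: Near-Optimal Communication in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a matrix $A$ with $d$ columns arrive over time at $m$ sites. A coordinator must always hold a rank-$k$ projection $P$ with $\|A-AP\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2$, up to an additive precision term. We determine the randomized communication cost of this task up to polylogarithmic factors, for streams fixed in advance, small $\varepsilon$, $d\ge k/\varepsilon^2$ and $m\le d/(k\varepsilon)$. The cost is
$$kd\cdot\min\{(m/\varepsilon)^{2/3},\ 1/\varepsilon\}$$
bits. So in this range the whole stream can be tracked for about the size of one Frequent Directions sketch. With far fewer than $\varepsilon^{-1/2}$ sites it can be tracked for much less.

## 1 Introduction

Ghashami, Phillips and Li [10] introduced the problem of tracking a matrix whose rows arrive at $m$ distributed sites. For $N$ rows with squared norms in $[1,\beta]$, their deterministic protocol sends $O((m/\varepsilon)\log(\beta N))$ rows. It maintains a matrix $B$ with $\|A^TA-B^TB\|\le\varepsilon\|A\|_F^2$.

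**Motivation.** A main use of such a sketch is principal component analysis (PCA). Run with accuracy $\varepsilon/k$, that protocol sends about $mk/\varepsilon$ rows and yields $k$ directions with excess error $O(\varepsilon\|A\|_F^2)$. This guarantee says little when $A$ is close to low rank, which is when PCA is most useful. A single stream admits a relative error bound [9], and [10] observes that this result does not carry over cheaply to distributed streams. We ask how much communication relative error requires. The answer is well below $mk/\varepsilon$ rows.

**Distributed streaming PCA.** At each time $t\le N$ one site receives a row $a_t\in\mathbb R^d$ with $\|a_t\|^2\le\beta$. The bounds $N$ and $\beta\ge1$ are known. Each site has a two-way channel to a coordinator. A site speaks only after receiving a row or a message, and each exchange ends before the next row arrives. The parties share random coins, and the stream does not depend on them. We count communication only; the parties may store all they receive.

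**Definition 1 (Tracking PCA).** Let $A$ consist of the rows seen so far. Let $A_k$ be its best rank-$k$ approximation, where $k\le d$, and put $\tau=\max\{\|A-A_k\|_F^2,1\}$. A protocol *tracks PCA* if, with probability at least $0.99$, the coordinator holds at all times an orthogonal projection $P$ of rank at most $k$ with
$$\|A-AP\|_F^2\le\|A-A_k\|_F^2+\varepsilon\tau .$$

The floor of $1$ in $\tau$ fixes a unit of precision, which finite messages require. By scaling, it can be lowered to any $\eta>0$ at the price of replacing $\beta$ by $\beta/\eta$ inside logarithms.

**Additional notations.** Throughout, $\varepsilon$ is below a small absolute constant, and $C$ denotes large enough constants. For matrices, $\|\cdot\|$ is the spectral norm. We put
$$M=A^TA,\qquad \gamma=\tau/k,\qquad H=M+\gamma I .$$
All three only grow with time. The eigenvalues of $M$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_i\le\tau/(i-k)$ for $i>k$. Definition 1 asks that $\operatorname{tr}(PM)\ge\sum_{i\le k}\lambda_i-\varepsilon\tau$.

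Let $L=C\log(Ndm\beta/\varepsilon)$. A word has $O(L)$ bits, and $\tilde O$ hides powers of $L$. "W.h.p." means with probability $1-e^{-\Omega(L)}$, which permits union bounds over polynomially many events, such as all times.

**Our contributions.** The main result is the following.

**Theorem 1.** *Let $d\ge k/\varepsilon^2$ and $m\le d/(k\varepsilon)$. PCA can be tracked with $\tilde O\big(kd\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}\big)$ bits. Every protocol needs $\Omega\big(kd\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}\big)$ bits, already for some $N=O(k/\varepsilon)$ and $\beta=O(1/\varepsilon)$.*

It follows at once from three results that hold in wider ranges.

- For all $d$ and $m$, Protocol 1 sends $\tilde O(kd/\varepsilon+k^2/\varepsilon^2+mk^2)$ bits (Theorem 2). The number of sites does not multiply $d$ or $1/\varepsilon$.
- For $m\le\varepsilon^{-1/2}$, Protocol 2 sends $\tilde O(kd(m/\varepsilon)^{2/3}+k^2m^{-1/3}\varepsilon^{-8/3})$ bits (Theorem 3).
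- The lower bound holds for every $m$ once $d\ge k/\varepsilon$ (Theorem 4).

Section 2 reviews earlier work, and Sections 3 and 4 build the tools. Section 5 gives the protocols and Section 6 the lower bound.

## 2 Related work

**Low-rank approximation in a single stream.** Frequent Directions [14] achieves relative error with $O(kd/\varepsilon)$ words of memory [9], and one-pass algorithms need $\Omega(kd/\varepsilon)$ bits [18]. Cohen, Musco and Musco [6] sample rows by ridge leverage scores. They show that $\tilde O(k/\varepsilon^2)$ rows determine a good projection, and that $\tilde O(k/\varepsilon)$ rows contain one in their span. Online versions of such sampling appear in [7, 5]. Protocol 1 uses the second fact. Its new part is a cheap way to find the projection inside the span.

Woodruff and Zhou [20] study how much a near-optimal projection must move during a stream. They prove a recourse lower bound of $\Omega((k/\varepsilon)\log(N/k))$. Protocol 2 with $m=1$ shows that all of this motion fits in $\tilde O(k\varepsilon^{-2/3})$ dimensions.

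**One-time distributed PCA.** Kannan, Vempala and Woodruff [13] compute one answer with leading cost $O(mkd/\varepsilon)$ words. Boutsidis, Woodruff and Zhong [4] reduce this to $O(mkd)+\mathrm{poly}(mk/\varepsilon)$, whose leading term is optimal when every site must learn the answer. Our refresh step follows their plan of solving a sketched problem and lifting its solution. Rerunning such a protocol at each change of the answer can cost $mkd/\varepsilon$, by [20].

Huang, Lin, Zhang and Zhang [11] compute, once, a covariance sketch that suffices for PCA with $\tilde O(mkd+\sqrt m\,kd/\varepsilon)$ words. Savings of $\sqrt m$ from independent unbiased errors go back to Huang, Yi and Zhang [12]. Lemma 7 uses the same principle.

**Matrices in distributed streams.** The work of [10] has been extended to sliding windows [22] and to faster updates [21]. These papers track covariance error, and the communication in [21] is still $\tilde O(md/\varepsilon)$. We know of no earlier tight bound for Definition 1, even for one site.

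**Other related work.** Lemma 1 is a relative form of the quadratic residual bounds for eigenvalues [15]. Updating when a determinant doubles is standard in linear bandits [1]. Compressing each sample by its own random projection is studied in [2]. A case split on the size of the top singular values also produces the exponent $1/3$ for matrix-vector products in [3]. The last step of our lower bound is in the spirit of the bounds for distributed sums in [19].

## 3 Ritz Values, Weights and Rounds

Our protocols separate two jobs. Long messages, of $d$ words each, are used only to build a subspace $W$ that *contains* a good answer. Short messages, whose length in words does not depend on $d$ beyond logarithms, *locate* the answer in $W$.

The exponent $2/3$ comes from the first job. Eigenvalues above $\nu\gamma$ respond to errors only at second order, so about $k\sqrt{m/(\varepsilon\nu)}$ long messages capture them. The top eigenvalues below $\nu\gamma$ can grow by a total of $\varepsilon\tau$ only about $\nu/\varepsilon$ times, and recomputing them costs $mk$ long messages each time. The two costs balance at $\nu=(\varepsilon/m)^{1/3}$.

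**Ritz values.** Let $\Pi_W$ be the projection onto $W$, and let $M|_W$ be $\Pi_WM\Pi_W$ viewed as an operator on $W$. Its eigenvalues $\theta_1(W)\ge\theta_2(W)\ge\cdots$, padded with zeros, are the *Ritz values*. They grow with $W$ and with time, and $\theta_i(W)\le\lambda_i$. For a matrix $X$ other than $M$ we write $\theta_i(X;W)$.

For symmetric $X$, write $X\approx_{\delta,\mu}M$ if
$$-\delta(M+\mu I)\preceq X-M\preceq\delta(M+\mu I).$$
This relation passes to subspaces. It implies $|\lambda_i(X)-\lambda_i|\le\delta(\lambda_i+\mu)$.

**Lemma 1.** *Let $M$ be any positive semidefinite matrix and let $X\approx_{\delta,\mu}M$, with $\delta\le1/2$ and $\mu>0$. Let $W$ be spanned by the top $q$ eigenvectors of $X$, and suppose the other eigenvalues of $X$ are at most $\mu$.*

*(a) If $\lambda_i\ge6\mu$, then $\lambda_i-\theta_i(W)\le10\delta^2\mu$.*

*(b) If $i\le q$, then $\lambda_i-\theta_i(W)\le14\delta\mu$.*

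*Proof.* Let $x\in W$ and $y\perp W$. From $y^TXy\le\mu\|y\|^2$ we get $y^TMy\le3\mu\|y\|^2$. Since $x^TXy=0$,
$$|x^TMy|=|x^T(M-X)y|\le\delta\sqrt{x^T(M+\mu I)x}\cdot2\sqrt\mu\,\|y\| .$$

(a) Let $v=x+y$ lie in the span of the top $i$ eigenvectors of $M$. Then
$$0\le v^T(M-\lambda_iI)v\le x^T(M-\lambda_iI)x+2|x^TMy|-\tfrac{\lambda_i}2\|y\|^2 .$$
So $x=0$ forces $y=0$, and the vectors $x$ fill an $i$-dimensional subspace of $W$. Put $\omega=8\delta^2\mu/\lambda_i$. Inserting the bound on $|x^TMy|$ and maximizing over $\|y\|$ gives
$$0\le x^T(M-\lambda_iI)x+\omega\,x^T(M+\mu I)x .$$
Hence $\theta_i(W)\ge(\lambda_i-\omega\mu)/(1+\omega)\ge\lambda_i-\omega(\lambda_i+\mu)\ge\lambda_i-10\delta^2\mu$.

(b) By (a) we may assume $\lambda_i<6\mu$. The number $\lambda_i(X)=\theta_i(X;W)$ is then within $7\delta\mu$ of both $\lambda_i$ and $\theta_i(W)$. ∎

**Two standard facts.** A *Gaussian matrix with $h$ columns* has independent $N(0,1/h)$ entries.

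*(F1)* [8]. Let $\|F\|\le1$, $\|F\|_F^2\le r$ and $\delta\le1$. If $S$ is Gaussian with at least $C(r+L)/\delta^2$ columns, then w.h.p. $\|FSS^TF^T-FF^T\|\le\delta$.

*(F2)* Matrix Bernstein [16]. Let $Z_i$ be independent centered matrices of polynomial dimensions with $\|Z_i\|\le R$. Suppose $\sum\mathbf E Z_iZ_i^T$ and $\sum\mathbf EZ_i^TZ_i$ have norm at most $v$. Then w.h.p. $\|\sum Z_i\|=O(\sqrt{vL}+RL)$.

Taking limits of binomials gives a Poisson form of (F2). Let $n_t$ be independent Poisson variables, $0\preceq G_t\preceq RI$, and $\|\sum\mathbf E n_tG_t\|\le g$. Then w.h.p. $\sum n_tG_t$ is within $O(\sqrt{RgL}+RL)$ of its mean.

**Weights.** In [10] the weight of a row is its squared norm. Relative error calls for ridge leverage scores instead. The sites can bound these without any long message.

**Lemma 2.** *With $\tilde O(mk^2)$ words in total, the site receiving $a_t$ can compute a weight $w_t$ such that w.h.p. the following hold. At time $t$ and all later times, $w_t\ge a_t^TH^{-1}a_t$. Moreover $\sum_tw_t\le\bar w:=C(k+L)L$.*

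*Proof.* Let $S$ be Gaussian with $h=C(k+L)$ columns. Put $y_t=S^Ta_t$ and $J_t=I/k+\sum_{s\le t}y_sy_s^T$. By (F1), $\|y_t\|^2\le2\beta$.

A party who knows a growing positive definite matrix $J$, with public initial value, can publish a copy $K$ with $K\preceq J\preceq2K$ as follows. While some $x$ has $x^T(J-K)x>x^TKx$, it publishes
$$c=(J-K)x\big/\sqrt{x^T(J-K)x}$$
and adds $cc^T$ to $K$. By Cauchy–Schwarz, $cc^T\preceq J-K$ and $c^TK^{-1}c\ge(c^Tx)^2/x^TKx>1$. So each message at least doubles $\det K$.

Each site applies this rule to $I/(km)$ plus its own terms $y_sy_s^T$. The coordinator applies it to the sum of the $m$ copies and broadcasts. Each party publishes $O(hL)$ vectors of length $h$, and everyone knows a matrix $K_t$ with $K_t\preceq J_t\preceq4K_t$.

Let $w_t$ be the least power of two that is at least $\max\{1/N,\,6y_t^TK_t^{-1}y_t\}$. We have
$$y_t^TJ_t^{-1}y_t=1-\frac{\det J_{t-1}}{\det J_t}\le\ln\frac{\det J_t}{\det J_{t-1}},$$
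so the weights sum to $O(hL)$.

Since $H$ grows, it remains to check the lower bound at time $t$, for $a_t\ne0$. Let $z=H^{-1}a_t$ and $\pi=a_t^Tz=z^THz$. Let $U$ be an orthonormal basis for the span of $a_t$ and the top $2k$ eigenvectors of $M$. By (F1), $U^TSS^TU\succeq I/2$. So some $x$ has $U^TSx=U^Tz$ and $\|x\|^2\le2\|z\|^2$.

The matrix $A'=A-A_{2k}$ has $\|A'\|^2\le\gamma$ and $\|A'\|_F^2\le k\gamma$, so (F1) gives $\|A'S\|^2\le2\gamma$. As $1/k\le\gamma$,
$$x^TJ_tx=\|A_{2k}z\|^2+\|A'Sx\|^2+\|x\|^2/k\le z^TMz+6\gamma\|z\|^2\le6\pi .$$
Also $y_t^Tx=\pi$. Therefore $y_t^TK_t^{-1}y_t\ge(y_t^Tx)^2/x^TJ_tx\ge\pi/6$. ∎

From now on we condition on these coins, so the weights are fixed numbers. A *sample at rate $\rho\ge1$* contains $\mathrm{Poisson}(\rho w_t)$ copies of $b=a_t/\sqrt{\rho w_t}$, independently for each $t$. W.h.p. it has at most $2\rho\bar w=\tilde O(k\rho)$ members. Its *Gram matrix* is $\sum bb^T$ over the members so far. Different samples use independent coins.

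**Lemma 3.** *Let $0<\nu,\delta\le1$. Every member of a sample at rate $\rho$ satisfies $bb^T\preceq(M+\nu\gamma I)/(\nu\rho)$. If $\rho\ge CL/(\nu\delta^2)$, then w.h.p. its Gram matrix $X$ satisfies $X\approx_{\delta,\nu\gamma}M$ at all times.*

*Proof.* Lemma 2 gives $bb^T\preceq H/\rho$, and $\nu H\preceq M+\nu\gamma I$. Also $\mathbf EX=M$. Conjugate by $(M+\nu\gamma I)^{-1/2}$ and apply the Poisson form of (F2) with $R=1/(\nu\rho)$ and $g=1$. ∎

**Rounds.** The sites send a *pilot* sample at rate $CL$ in full, which costs $\tilde O(kd)$ words. Let $X_0$ be its Gram matrix and $V$ its span. Let $\hat\tau$ be $\max\{1,\sum_{i>k}\lambda_i(X_0)\}$ rounded down to a power of two. Put $\hat\gamma=\hat\tau/k$ and $\hat H=X_0+\hat\gamma I$. These quantities only grow. A *round* is a maximal period in which $\hat\tau$ is constant. The next lemma is proved in Appendix A.

**Lemma 4.** *W.h.p., at all times, $\tau/8\le\hat\tau\le2\tau$ and $H/16\preceq\hat H\preceq3H$. Every vector $b$ satisfies $\operatorname{dist}(b,V)^2\le2\gamma\,b^TH^{-1}b$. There are $O(L)$ rounds.*

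## 4 Locating the Answer in a Known Subspace

Suppose the coordinator knows $W$ and the sites do not. Broadcasting $W$ would be too expensive. Instead, the sites send a few random measurements of each sampled row. The coordinator decodes them against $W+V$, so the noise depends only on the part of the row outside $V$.

**Lemma 5.** *Let $0<\nu\le1$, $0<\delta\le1/2$ and $q\ge1$. The sites can send $\tilde O\big(k(q+k/\nu)/(\nu\delta^2)\big)$ words in total with the following effect. Fix a time, and a subspace $W$ of dimension at most $q$ that is independent of the new coins used here. Then w.h.p. the coordinator can compute $X\approx_{\delta,\nu\gamma}M|_W$.*

*Proof.* Draw a sample at rate $\rho=CL/(\nu\delta^2)$. For each member $b$, the site sends $G_1^Tb$ and $G_2^Tb$. Here $G_1,G_2$ are fresh Gaussian matrices with $\ell=C(q+L\bar w/\nu)$ columns. This gives the stated cost.

Let $U$ be an orthonormal basis of $W+V$, which has dimension $q+O(L\bar w)$ at most. The coordinator computes
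$$\hat b_s=\Pi_WU(G_s^TU)^+G_s^Tb\qquad(s=1,2)$$
and lets $X$ be the symmetric part of $\sum_b\hat b_1\hat b_2^T$.

Write $b=UU^Tb+r$. By Lemma 4, $\|r\|^2\le2\gamma/\rho$. By (F1), every $G_s^TU$ has full column rank and $\|(G_s^TU)^+\|^2\le2$. Condition on the sample and on these matrices. Since $r\perp U$, the vector $G_s^Tr$ is still $N(0,\|r\|^2I/\ell)$. So $\hat b_s=\Pi_Wb+z_s$, where the $z_s$ are independent centered Gaussian vectors in $W$ with covariance at most $4\gamma I/(\rho\ell)$.

Let $\Lambda=(M|_W+\nu\gamma I)^{-1/2}$ and $x_s=\Lambda\hat b_s$. Lemma 3 gives $\|\Lambda\Pi_Wb\|^2\le1/(\nu\rho)$. The vector $\Lambda z_s$ has covariance at most $4I/(\nu\rho\ell)$, and $\ell\ge q+L$. Hence $\|x_s\|^2=O(1/(\nu\rho))$, both in expectation and w.h.p. Lemma 3 also gives
$$\Big\|\sum_b\mathbf E\,x_sx_s^T\Big\|\le2+2\rho\bar w\cdot\frac4{\nu\rho\ell}=O(1).$$

Replace a term $x_1x_2^T$ by zero when the bound on $\|x_1\|$ or $\|x_2\|$ fails. W.h.p. no term changes, and by Cauchy–Schwarz each mean moves by $e^{-\Omega(L)}$. Since $x_1$ and $x_2$ are independent, (F2) now applies with $R,v=O(1/(\nu\rho))$. It shows that $\sum_bx_1x_2^T$ is within $\delta/2$ of $\Lambda\Pi_W(\sum_bbb^T)\Pi_W\Lambda$. By Lemma 3, the latter is within $\delta/2$ of $\Lambda\,M|_W\,\Lambda$. ∎

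An accurate estimate on all of a large $W$ would be costly. We therefore halve the dimension repeatedly, using more rows and fewer measurements per row as it shrinks.

**Lemma 6.** *Suppose that at each time the coordinator holds a subspace $W$ of dimension $\tilde O(k/\varepsilon)$, independent of the new coins used here. With $\tilde O(k^2/\varepsilon^2)$ further words, it can w.h.p. compute at all times:*

*(a) a subspace $W^\circ\subseteq W$ of dimension at most $2k$ with $\theta_i(W^\circ)\ge\theta_i(W)-O(\varepsilon\gamma)$ for all $i\le k$;*

*(b) numbers $\hat\lambda_i$ with $|\hat\lambda_i-\theta_i(W)|=O(\varepsilon)(\theta_i(W)+\gamma)$ for all $i\le k$;*

*(c) a projection $P$ of rank at most $k$ with $\operatorname{tr}(PM)\ge\sum_{i\le k}\theta_i(W)-O(\varepsilon\tau)$.*

*Proof.* For each $q=4k,8k,\dots$, up to the first value above the dimension bound, run an independent instance of Lemma 5 with
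$$\nu=k/q,\qquad\delta=\min\{1/2,\ \varepsilon/(L\nu)\}.$$
Each instance costs $\tilde O(q^2/\delta^2)=\tilde O(k^2/\varepsilon^2)$ words.

At any time, the coordinator starts from $W$ and goes through the values of $q$ in decreasing order. The current subspace has dimension at most $q$ and is independent of instance $q$. If its dimension exceeds $q/2$, the coordinator computes $X$ on it and keeps the top $q/2$ eigenvectors.

Since $\lambda_{q/2+1}\le\tau/(q/2-k)\le4\nu\gamma$, the discarded eigenvalues of $X$ are at most $7\nu\gamma$. Apply Lemma 1(b) inside the current subspace with $\mu=7\nu\gamma$. Each of the first $k$ Ritz values drops by at most $98\delta\nu\gamma\le98\varepsilon\gamma/L$. There are at most $L$ steps, which proves (a).

One more instance, with $q=2k$, $\nu=1$ and $\delta=\varepsilon$, gives $X\approx_{\varepsilon,\gamma}M|_{W^\circ}$. Its eigenvalues, padded with zeros, satisfy (b).

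If $\dim W^\circ\le k$, let $P=\Pi_{W^\circ}$. Otherwise let $P$ project onto the top $k$ eigenvectors of $X$, and let $P^*$ do the same for $M|_{W^\circ}$. Put $Q=\Pi_{W^\circ}-P$ and $Q^*=\Pi_{W^\circ}-P^*$. Both have rank at most $k$, so
$$(1-\varepsilon)\operatorname{tr}(QM)-\varepsilon\tau\le\operatorname{tr}(QX)\le\operatorname{tr}(Q^*X)\le(1+\varepsilon)\operatorname{tr}(Q^*M)+\varepsilon\tau .$$
Also $\operatorname{tr}(Q^*M)=\sum_{i>k}\theta_i(W^\circ)\le\tau$. Hence $\operatorname{tr}(PM)\ge\operatorname{tr}(P^*M)-8\varepsilon\tau$, and (c) follows from (a). ∎

## 5 Distributed PCA Tracking

**Overview of protocols.** Both protocols compute weights and send the pilot sample. By Lemma 6(c), it then suffices to maintain a subspace $W$ of dimension $\tilde O(k/\varepsilon)$ with
$$\sum_{i\le k}\big(\lambda_i-\theta_i(W)\big)=O(\varepsilon\tau).\tag{1}$$
Dividing $\varepsilon$ by a constant gives Definition 1. A protocol halts if it exceeds its communication bound, which w.h.p. does not happen. Appendix B checks that $O(L)$ bits per number suffice.

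### 5.1 Distributed PCA Tracking Protocol 1

> **Protocol 1.**
> *At each site:* draw a sample at rate $CL/\varepsilon$ and send its members in full.
> *At the coordinator:* let $W$ be their span, and apply Lemma 6.

The dimension of $W$ is $\tilde O(k/\varepsilon)$. By Lemma 3, the Gram matrix of the sample satisfies $X\approx_{1/2,\varepsilon\gamma}M$, and its range is $W$. Lemma 1(a) covers the eigenvalues that are at least $6\varepsilon\gamma$. A smaller eigenvalue cannot lose more than its size. So
$$\lambda_i-\theta_i(W)\le6\varepsilon\gamma\quad\text{for all }i,\tag{2}$$
which implies (1). Adding the costs of the samples and of Lemmas 2 and 6 gives the first bound.

**Theorem 2.** *For all $d$ and $m$, Protocol 1 tracks PCA with $\tilde O(kd/\varepsilon+k^2/\varepsilon^2+mk^2)$ bits.*

### 5.2 Distributed PCA Tracking Protocol 2

Now let $m\le\varepsilon^{-1/2}$, and set
$$\nu=(\varepsilon/m)^{1/3}\in[\sqrt\varepsilon,1],\qquad\rho=CL\sqrt{m/(\varepsilon\nu)}=CL(m/\varepsilon)^{2/3}.$$
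The coordinator forwards each pilot row to all sites at once, for $\tilde O(mkd)$ words in total. So everyone knows $\hat H$. Call $\lambda_i$ *large* if $\lambda_i\ge6\nu\gamma$, and *small* otherwise.

**Large eigenvalues.** We use the threshold rule of protocol P2 in [10], measured against $\hat H$, together with a sample.

> **Protocol 2, large eigenvalues (at site $j$).** On a new row $a_t$:
> 1. Append $a_t$ to a residual matrix $R_j$, as a row called $r_t$.
> 2. While $\|R_j\hat H^{-1/2}\|^2>1/\rho$: take a top left singular vector $u$ of $R_j\hat H^{-1/2}$, send $c=R_j^Tu$, and set $R_j\leftarrow R_j-uc^T$.
> 3. Sample $a_t$ at rate $\rho$, and send it if it is chosen.

**Lemma 7.** *W.h.p. these steps send $\tilde O(k\rho)$ vectors. At all times their span $W_1$ satisfies $\lambda_i-\theta_i(W_1)\le10\varepsilon\gamma$ for every large $\lambda_i$.*

*Proof.* Let $B=\sum cc^T$ over the vectors sent so far in step 2. Such a step removes exactly $cc^T$ from $R_j^TR_j$. So after each row,
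$$M=B+\sum_jR_j^TR_j,\qquad\sum_jR_j^TR_j\preceq(3m/\rho)H .$$

A vector sent in step 2 has $c^T\hat H^{-1}c>1/\rho$. Also $B+\hat\gamma I\preceq2H\preceq32\hat H$. So the vector multiplies $\det(I+B/\hat\gamma)$ by at least $1+1/(32\rho)$. On the other hand,
$$\ln\det(I+B/\hat\gamma)\le\ln\det(I+M/\hat\gamma)\le kL+\tau/\hat\gamma=O(kL).$$
Hence step 2 sends $O(\rho kL)$ vectors per round. Step 3 sends $\tilde O(k\rho)$ in all.

Step 2 multiplies $R_j\hat H^{-1/2}$ on the right by an orthogonal projection. So it never increases $r_t^T\hat H^{-1}r_t$, and neither does the growth of $\hat H$. This quantity starts at no more than $16w_t$. Therefore $r_t^TH^{-1}r_t\le48w_t$ at all times.

Let $n_t$ be the number of copies of row $t$ in the sample. These counts are independent of the residuals. Consider, for the analysis only,
$$X=B+\sum_t n_t\,\frac{r_tr_t^T}{\rho w_t}.$$
Its mean is $M$. Its range lies in $W_1$, because $r_t-a_t$ is a combination of the vectors $c$. Conjugate by $H^{-1/2}$ and apply the Poisson form of (F2) with $R=48/\rho$ and $g=3m/\rho$. The deviation is $O(L\sqrt m/\rho)\le\sqrt{\varepsilon\nu}$.

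Since $\nu H\preceq M+\nu\gamma I$, we get $X\approx_{\delta,\nu\gamma}M$ with $\delta=\sqrt{\varepsilon/\nu}\le1/2$. Lemma 1(a), applied to the range of $X$, bounds the loss by $10\delta^2\nu\gamma=10\varepsilon\gamma$. ∎

**Small eigenvalues.** We watch these in a lower dimension and fetch their directions only when they have grown. Let $S$ be Gaussian with
$$d'=C(k/\nu+L)(\nu/\varepsilon)^2=\tilde O(k\nu/\varepsilon^2)$$
columns. Let $\kappa=48\nu\hat\gamma$. This number is constant within a round and lies in $[6\nu\gamma,96\nu\gamma]$. The constant $C_1$ below is fixed in the proof of Lemma 8.

> **Protocol 2, small eigenvalues (at the coordinator).**
> 1. Run an independent copy of Protocol 1 on the rows $S^Ta_t$. Let $W'\subseteq\mathbb R^{d'}$ and $\hat\lambda_i$ be its outputs from Lemma 6(a) and (b).
> 2. Maintain $\hat\Phi=\sum_{i\le k}\min\{\hat\lambda_i,\kappa\}$.
> 3. *Refresh* when a round begins, and whenever $\hat\Phi$ exceeds its value at the last refresh by $3C_1\varepsilon\hat\tau$.
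> 4. To refresh, broadcast an orthonormal basis of $W'$. For each basis vector $x$, site $j$ returns $M_jSx$, where $M_j$ is the Gram matrix of its own rows. Add the sums $MSx$ to a growing subspace $W_2$.

**Lemma 8.** *W.h.p. there are $\tilde O(\nu/\varepsilon)$ refreshes. At all times, the sum of $\lambda_i-\theta_i(W_2)$ over the small $\lambda_i$ with $i\le k$ is $O(\varepsilon\tau)$.*

*Proof.* The matrix $F=(AA^T+\nu\gamma I)^{-1/2}A$ has $\|F\|\le1$ and $\|F\|_F^2\le k+\tau/(\nu\gamma)\le2k/\nu$. So (F1) gives, at all times,
$$ASS^TA^T\approx_{\varepsilon/\nu,\ \nu\gamma}AA^T.\tag{3}$$
Applying (F1) to each row gives $\|(A-A_k)S\|_F^2\le2\tau$. So the value of $\gamma$ for the stream $AS$ is at most twice that for $A$. Put $\zeta_i=(\varepsilon/\nu)\lambda_i+\varepsilon\gamma$. Then (2), Lemma 6 and (3) give, for $i\le k$,
$$|\hat\lambda_i-\lambda_i|=O(\zeta_i),\qquad\theta_i(S^TMS;W')\ge\lambda_i-O(\zeta_i).\tag{4}$$

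*One refresh.* For any matrix $Y$ and subspace $E$, we have $\theta_i(YY^T;YE)\ge\theta_i(Y^TY;E)$. This is because $Y\Pi_E=\Pi_{YE}Y\Pi_E$, whose singular values are at most those of $\Pi_{YE}Y$. Use this with $Y=A^T$, then (3), and then with $Y=AS$:
$$\begin{aligned}\theta_i(MSW')&\ge\theta_i(AA^T;ASW')\ge\theta_i(ASS^TA^T;ASW')-\zeta_i\\&\ge\theta_i(S^TMS;W')-\zeta_i .\end{aligned}$$
By (4), just after a refresh, $\theta_i(W_2)\ge\lambda_i-O(\varepsilon\gamma)$ for each $i\le k$ with $\lambda_i\le\kappa$.

*The number of refreshes.* Let $\Phi=\sum_{i\le k}\min\{\lambda_i,\kappa\}$. If $\lambda_i\le\kappa$, then (4) gives $|\hat\lambda_i-\lambda_i|=O(\varepsilon\gamma)$. If $\lambda_i>\kappa$, it gives $\hat\lambda_i\ge\kappa-O(\varepsilon\gamma)$, since $\varepsilon/\nu\le\sqrt\varepsilon$ is small. So $|\hat\Phi-\Phi|\le C_1\varepsilon\hat\tau$ for an absolute constant $C_1$.

Within a round, $\Phi$ is nondecreasing and at most $48\nu\hat\tau$. It rises by at least $C_1\varepsilon\hat\tau$ between consecutive refreshes. So each round has $O(\nu/\varepsilon)$ refreshes.

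*Between refreshes.* Let $\lambda_i^-$ be the eigenvalues at the last refresh, which lies in the current round. Since then, $\Phi$ has risen by at most $5C_1\varepsilon\hat\tau$, and none of its terms has fallen. A small eigenvalue has $\lambda_i^-\le\lambda_i\le\kappa$. So the sum of $\lambda_i-\lambda_i^-$ over the small $\lambda_i$ with $i\le k$ is $O(\varepsilon\tau)$. Ritz values grow with time, so $\theta_i(W_2)\ge\lambda_i^--O(\varepsilon\gamma)$ still holds for these $i$. Summing proves the claim. ∎

The coordinator applies Lemma 6, with fresh coins, to $W=W_1+W_2$. This subspace has dimension $\tilde O(k(m/\varepsilon)^{2/3})\le\tilde O(k/\varepsilon)$. It satisfies (1) by Lemmas 7 and 8.

**Communication analysis.** The long messages are the pilot rows, the vectors of Lemma 7, and the replies to refreshes. Their number is
$$\tilde O(mk+k\rho+mk\nu/\varepsilon)=\tilde O\big(k(m/\varepsilon)^{2/3}\big).$$
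Protocol 1 on $AS$ and the broadcasts of $W'$ cost $\tilde O(kd'/\varepsilon+k^2/\varepsilon^2+mk^2)$ words. This also bounds the costs of Lemmas 2 and 6. Here $mk^2\le mkd$, and the other two terms are $\tilde O(k^2\nu/\varepsilon^3)$.

**Theorem 3.** *For $m\le\varepsilon^{-1/2}$, Protocol 2 tracks PCA with $\tilde O\big(kd(m/\varepsilon)^{2/3}+k^2m^{-1/3}\varepsilon^{-8/3}\big)$ bits. The first term dominates when $d\ge k/(m\varepsilon^2)$.*

## 6 A Matching Lower Bound

We let many groups of $k$ directions take turns at the top of the spectrum. On each turn, all sites tilt the leading group by fresh random vectors. Any good projection reveals the sum of these tilts.

**The stream.** Let $c_1\ge1$ be an absolute constant fixed below. Put $\alpha=1/(400c_1)$, $c_2=2c_1/\alpha$ and $c_0=\alpha/(c_2+4)^2$. Assume $d\ge k/\varepsilon$ and, for now, $m\le\sqrt{c_0/\varepsilon}$. Set
$$u=\Big\lfloor\Big(\frac{c_0}{\varepsilon m^2}\Big)^{1/3}\Big\rfloor\ge1,\qquad g=mu,\qquad T=mu^2,\qquad\Delta=\frac2u,\qquad\mu_t=c_2mu+t\Delta .$$
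There are $g$ groups of $k$ *marker* columns, and $d_0=d-gk$ *payload* columns. Since $gk\le Tkm\le c_0k/\varepsilon$, we have $d_0\ge d/2\ge Tkm$.

Phase $t=1,\dots,T$ belongs to group $t\bmod g$. Let $e_1,\dots,e_k$ be the unit vectors of that group's markers. For all $i\le k$ and $j\le m$, the following rows arrive in a fixed order.

1. If $t>g$, site $j$ receives $(e_i,-\xi_{t-g,i,j})$. If $t\le g$, site 1 instead receives $(\sqrt{\mu_t-m}\,e_i,\,0)$, once for each $i$.
2. Site $j$ receives $(e_i,\xi_{t,i,j})$, where $\xi_{t,i,j}$ is uniform in $\{\pm d_0^{-1/2}\}^{d_0}$ and independent of everything before.

There are $O(k/\varepsilon)$ rows, each of squared norm $O(1/\varepsilon)$.

Consider $M$ at the end of phase $t$, and write $\mu=\mu_t$. Split the coordinates into the current markers (block 1), the payload (block 2) and the other markers (block 3). A later turn adds $2m=g\Delta$ to the squared norm of each of its marker columns. Its step 1 cancels the cross terms of the group's previous turn. Thus
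$$M=\begin{pmatrix}\mu I&Y_1&0\\Y_1^T&Z&Y_3^T\\0&Y_3&D\end{pmatrix},\qquad D\preceq(\mu-\Delta)I,$$
and row $i$ of $Y_1$ is $\sum_j\xi_{t,i,j}$.

An $n_1\times n_2$ matrix with independent centered $\sigma$-subgaussian entries has norm $O(\sigma(\sqrt{n_1}+\sqrt{n_2}))$ with probability $0.995$ [17]. Apply this to $Y_1$ stacked on $Y_3$, and to the matrix of all the vectors $\xi$. Each has at most $d_0$ rows. So for a suitable $c_1$, with probability $0.99$,
$$\|Y_1\|^2,\ \|Y_3\|^2\le c_1m,\qquad\|Z\|\le2c_1.\tag{5}$$

**Lemma 9.** *Suppose (5) holds and $P$ satisfies Definition 1. Then, with $\mu'=(1-2\alpha)\mu$, its block $P_{12}$ satisfies $\|\mu'P_{12}-Y_1\|_F^2\le km/100$.*

*Proof.* Write $P=UU^T$ with row blocks $U_1,U_2,U_3$, and let $p_s=\|U_s\|_F^2$. Then $p_1+p_2+p_3\le k$ and $\|P_{12}\|_F^2\le p_2$. By (5),
$$2\operatorname{tr}(U_3^TY_3U_2)\le2\|Y_3\|\sqrt{p_2p_3}\le\Delta p_3+\frac{\|Y_3\|^2}{\Delta}\,p_2\le\Delta p_3+\alpha\mu p_2 .$$
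Also $\|Z\|\le\alpha\mu$. Hence
$$\operatorname{tr}(PM)\le\mu k-\mu'p_2+2\langle P_{12},Y_1\rangle\le\mu k+\frac{\|Y_1\|_F^2-\|\mu'P_{12}-Y_1\|_F^2}{\mu'}.$$

Deleting block 3 and replacing $Z$ by zero can only lower the top $k$ eigenvalues. After this, each singular value $\sigma$ of $Y_1$ gives an eigenvalue
$$\tfrac12\big(\mu+\sqrt{\mu^2+4\sigma^2}\big)\ge\mu+\sigma^2/\mu-\sigma^4/\mu^3 .$$
Since $\sigma^2\le\alpha\mu^2$, we get $\sum_{i\le k}\lambda_i\ge\mu k+(1-\alpha)\|Y_1\|_F^2/\mu$. Comparing the two bounds through Definition 1 yields
$$\|\mu'P_{12}-Y_1\|_F^2\le3\alpha\|Y_1\|_F^2+\mu\varepsilon\tau .$$

Now $\mu\le(c_2+2)mu$ and $\tau\le\|A\|_F^2\le gk\mu_T+2Tkm=(c_2+4)km^2u^2$. The choice of $u$ gives $\mu\varepsilon\tau\le\alpha km$. Finally $\|Y_1\|_F^2\le c_1km$, so the total is at most $4c_1\alpha km=km/100$. ∎

**Lemma 10.** *A protocol that tracks PCA sends $\Omega(mkd)$ bits in expectation during each phase.*

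*Proof.* Let $n=kd_0$. In the phase, each site receives $n$ fresh uniform signs. Their sum over the sites is $s=\sqrt{d_0}\,Y_1$, viewed as a vector in $\mathbb Z^n$.

Let $\mathcal F$ consist of all coins and all earlier signs. Let $\mathcal T$ be the transcript of the phase, including the choices to stay silent. The arrival schedule is fixed and a site speaks only when prompted. So, given $\mathcal F$, the transcript has a prefix-free encoding with $O(1)$ bits per communicated bit and per row.

Given $\mathcal F$, the inputs that produce a given transcript form a product set over the sites. Hence the sites' signs remain independent of one another given $(\mathcal F,\mathcal T)$.

By Lemma 9, some function $\hat s$ of $(\mathcal F,\mathcal T)$ has $\|\hat s-s\|^2\le mn/100$ with probability at least $0.98$. Let $s'$ be a conditionally independent copy of $s$ given $(\mathcal F,\mathcal T)$. With probability at least $0.96$, we have $\|s-s'\|^2\le0.04mn$. Also $\mathbf E\|s\|^4\le3m^2n^2$, so $(\mathbf E\|s-s'\|^4)^{1/2}\le4\sqrt3\,mn$. By Cauchy–Schwarz,
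$$\mathbf E\|s-s'\|^2\le0.04mn+0.2\cdot4\sqrt3\,mn\le1.44mn .$$

For each of the $mn$ signs $x$, let $b_x=\mathbf E[x\mid\mathcal F,\mathcal T]$. By conditional independence, the left side above equals $2\sum_x(1-\mathbf Eb_x^2)$. So $\sum_x\mathbf Eb_x^2\ge0.28mn$. The signs are independent given $\mathcal F$, and Pinsker's inequality gives
$$\mathrm{Entropy}(\mathcal T\mid\mathcal F)\ge\sum_xI(x;\mathcal T\mid\mathcal F)\ge\tfrac12\sum_x\mathbf Eb_x^2\ge0.14mn .$$
The $O(mk)$ bits charged to rows are negligible against this, because $d_0\ge1/(2\varepsilon)$ is large. ∎

Summing over the phases gives $\Omega(Tmkd)=\Omega(kd\,m^2u^2)=\Omega(kd(m/\varepsilon)^{2/3})$ bits. If $m>\sqrt{c_0/\varepsilon}$, we use only $\lfloor\sqrt{c_0/\varepsilon}\rfloor$ sites and obtain $\Omega(kd/\varepsilon)$.

**Theorem 4.** *For $d\ge k/\varepsilon$ and every $m\ge1$, tracking PCA requires $\Omega\big(kd\min\{(m/\varepsilon)^{2/3},1/\varepsilon\}\big)$ bits. This holds already for some $N=O(k/\varepsilon)$ and $\beta=O(1/\varepsilon)$.*

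## 7 Conclusion

In the range of Theorem 1, continuous PCA costs the equivalent of $k(m/\varepsilon)^{2/3}$ rows until $m$ reaches $\varepsilon^{-1/2}$, and $k/\varepsilon$ rows after that, up to polylogarithmic factors. For $\varepsilon^{-1/2}\le m\le d/(k\varepsilon)$, Theorems 2 and 4 already match when $d\ge k/\varepsilon$.

We have not optimized the logarithmic factors or tested the protocols on data. We leave open the cost in lower dimension, whether the additive term $mk^2$ is needed, and whether the bounds extend to adaptive streams.

## Appendix A: Proof of Lemma 4

Let $\delta=1/20$ and let $\rho_0=CL$ be the pilot rate. By Lemma 3, $X_0\approx_{\delta,\gamma}M$. Write $\operatorname{tail}(X)=\sum_{i>k}\lambda_i(X)$, and let $Q$ project away from the top $k$ eigenvectors of $M$.

Each pilot member has $\|Qb\|^2\le\|QHQ\|/\rho_0\le2\tau/\rho_0$. So the scalar Poisson form of (F2) gives $|\operatorname{tr}(QX_0)-\operatorname{tail}(M)|\le\delta\tau$. In particular, $\operatorname{tail}(X_0)\le\operatorname{tr}(QX_0)\le2\tau$.

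Let $\sigma=\sum_{i=k+1}^{2k}\lambda_i\le\tau$. Eigenvalues $k+1,\dots,2k$ of $X_0$ sum to at least $\sigma-2\delta\tau$. The top $k$ eigenvalues of $QX_0Q$ sum to at most $\sigma+2\delta\tau$. With interlacing, this gives
$$\operatorname{tail}(X_0)\ge\sigma-2\delta\tau,\qquad\operatorname{tail}(X_0)\ge\operatorname{tail}(QX_0Q)\ge\operatorname{tail}(M)-\sigma-3\delta\tau .$$
Adding these yields $2\operatorname{tail}(X_0)\ge\operatorname{tail}(M)-\tau/4$. Either $\tau=1$ or $\tau=\operatorname{tail}(M)$, and in both cases $\tau/8\le\hat\tau\le2\tau$. The bounds on $\hat H$ now follow from $X_0\approx_{\delta,\gamma}M$. There are $O(L)$ rounds because $1\le\hat\tau\le2\beta N$.

Finally, a unit vector $x\perp V$ has $x^TX_0x=0$. So $x^TMx\le\delta\,x^THx$, and hence $x^THx\le2\gamma$. Therefore $\langle b,x\rangle^2\le2\gamma\,b^TH^{-1}b$. Maximizing over $x$ bounds $\operatorname{dist}(b,V)^2$. ∎

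## Appendix B: Precision

Round each input entry to $O(L)$ bits. This changes $M$ by $e^{-\Omega(L)}$ in trace norm, which is harmless because $\tau\ge1$. Weights are powers of two, so sampled rows can then be sent exactly. Every other transmitted number is rounded to $O(L)$ bits, and the sender keeps the exact value for its own use. There are four cases.

- **Lemma 2.** A receiver's copy of $K$ still grows, and it is within $e^{-\Omega(L)}$ of the sender's. Since $K\succeq I/(km)$, this is a negligible relative error. Doubling the weights absorbs it.
- **Lemma 5.** The measurements are multiplied by matrices of norm at most $\sqrt2$, so $X$ changes negligibly.
- **Lemma 7.** Each $r_t$ equals $a_t$ minus a combination of vectors $c$ with coefficients in $[-1,1]$. Substitute the rounded vectors in these expressions and in $B$. This changes $X$ negligibly and puts its range in the span that the coordinator received.
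- **Lemma 8.** For index $i$, the refresh argument needs only the span $E$ of the top $i$ Ritz vectors of $S^TMS$ in $W'$. If the $i$th Ritz value is below $\varepsilon\gamma$, then (4) gives $\lambda_i=O(\varepsilon\gamma)$ and there is nothing to prove. Otherwise $\|MSx\|\ge\varepsilon\gamma/\|S\|$ for every unit $x\in E$. So rounding the basis and the replies moves $MSE$ by a negligible angle.
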